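# Finite Follow-Up Slows High-Dimensional CARS Screening: The Exact Minimax Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

*Background.* The consistency proof for correlation-adjusted regression survival (CARS) scores requires the censoring survivor function to stay bounded away from zero. This fails in every study that ends at a fixed time. We ask how well the scores can then be recovered by any method.

*Methods.* We study the log-normal accelerated failure time model with independent censoring, where a fixed fraction of patients is followed to the end of the study. The $d$ markers are already de-correlated and each is sub-Gaussian. The log survival time is sub-Gaussian with variance proxy one, and the noise variance is at least $1-b$, so that $b$ bounds the explained variance. No sparsity is assumed.

*Results.* With $n$ patients, $d\ge n^{1+\delta}$ for a fixed $\delta>0$, and $\log d=n^{o(1)}$, the minimax sup-norm risk is $n^{-\alpha(b)+o(1)}$ for an explicit $\alpha(b)<1/2$. Numerically, $\alpha\approx0.175,\ 0.106,\ 0.051$ at $b=0.25,\ 0.5,\ 0.75$. In the worst case, no rule that keeps $d^{1-\epsilon}$ markers finds a marker with score at least $n^{-\alpha-\epsilon}$, even if all other scores are at most $n^{-1/2}$. An estimator that treats one marker at a time attains the exponent.

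*Conclusions.* In this model, finite follow-up costs a power of the sample size. Neither joint modeling of all markers nor exact knowledge of their correlations recovers it.

*Key words:* Accelerated failure time model; Administrative censoring; Minimax lower bound; Variable screening.

## 1. Introduction

Welchowski, Zuber and Schmid (2018) extended the CAR score of Zuber and Strimmer (2011) to censored outcomes. Their CARS score is the vector of correlations between the log survival time and the de-correlated markers. They estimate it with inverse-probability-of-censoring (IPC) weights. They prove consistency for a fixed number of markers, assuming that the censoring survivor function is bounded below.

Log-normal survival times are unbounded, so that assumption excludes a final date of follow-up. With such a date, IPC-weighted moments only describe the patients whose event precedes it. Real studies do end, and the simulations of Welchowski et al. also cut off the observed times.

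In two situations this does little harm. For fixed $d$, maximum likelihood in the censored normal model is root-$n$ consistent (Amemiya, 1973). For jointly Gaussian markers, censoring multiplies all covariances with the outcome by a common factor and preserves the ranking (Greene, 1981). We treat many markers with an unknown, non-Gaussian distribution.

The closest work that we know falls into three groups.

- Ding and Nan (2013) prove consistency for mean survival under finite follow-up with a fixed number of covariates. Tai and Aragam (2023) learn finite Gaussian mixtures from censored data.
- Power laws for analytic continuation are studied by Batenkov et al. (2019) and by Grabovsky and Hovsepyan (2020). Polyanskiy and Wu (2019) turn such inequalities into minimax rates. Our upper bound follows this line.
- Verzelen and Gassiat (2018) and Kong and Valiant (2018) give lower bounds for dense uncensored regression when $d\ge n^{1+\delta}$. These rely on an unknown covariance matrix.

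The main purpose of this paper is to prove a sharp lower bound when the covariance matrix is *known*. A single marker and the outcome pose an extrapolation problem, whose exponent we compute. We then show that observing all other markers does not improve this exponent. Hiding a direction among the markers proves this for $d\gg n^2$. To reach every $d\ge n^{1+\delta}$ we construct a prior that combines many scales. The two data sets of Welchowski et al. lie in the intermediate range, with $d\approx n^{1.55}$ and $d\approx n^{1.61}$.

Section 2 defines the model, the exponent and the estimator. Section 3 states the results, and Section 4 discusses them. The proofs are in Appendix A.

## 2. Methods

### 2.1 Population level

Let $T$ be the survival time and $X\in\mathbb R^d$ the markers, with
$$Y=\log T=\beta_0+\beta^\top X+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2)\text{ independent of }X .$$
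The CARS score is $\theta=P_X^{-1/2}P_{X,Y}$, where $P_X$ and $P_{X,Y}$ contain the correlations among the markers and with $Y$. To isolate the effect of censoring, we suppose that the de-correlation has been carried out exactly.

Fix $b\in(0,1)$ and $\kappa\ge4$, and put $a=1-b$. The class $\mathcal P_d$ consists of all laws of the above form that satisfy:

- **(M1)** $EX=0$, $\operatorname{Cov}X=I_d$, and $E\exp(X_j^2/\kappa)\le\kappa$ for each $j$.
- **(M2)** $|\beta_0|\le\kappa$, $\sigma^2\ge a$, $\operatorname{Var}Y\le1$, and $Ee^{t(Y-\beta_0)}\le\kappa e^{t^2/2}$ for all real $t$.

Thus $\theta=\beta/\sqrt{\operatorname{Var}Y}$, and the explained variance $\|\theta\|_2^2$ is at most $b$.

*Definition of the exponent:* Let $p>\operatorname{arccosh}(1/b)$ be the solution of
$$\sum_{k\ge1}c_k=\frac1{2a},\qquad c_k=\frac1{b\cosh kp-1}. \tag{1}$$
Put $Z(u)=\sum_{k\ge1}c_k(\cosh ku-1)$ for $|\operatorname{Re}u|<p$. Define $u_*\in(0,p/2)$ and $\alpha$ by
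$$bZ(p-u_*)=(2-b)Z(u_*),\qquad \alpha=\alpha(b)=\frac12-\frac{u_*}p . \tag{2}$$
Both equations have unique solutions by monotonicity, and $0<\alpha<1/2$.

### 2.2 Sample level

We take the length of follow-up as the unit of time and fix a censoring law that satisfies:

- **(M3)** The censoring time $C\in(0,1]$ is independent of $(X,Y)$, and $P(C=1)\ge\nu>0$.

We observe $n$ independent copies of $X$, $\tilde Y=\min(Y,\log C)$ and $\Delta=1\{T\le C\}$. Let $\hat G$ be the Kaplan–Meier estimator of $G(y)=P(\log C>y)$. The IPC weights are $w_i=\Delta_i/\max\{\hat G(\tilde Y_i-),\nu\}$.

*Estimation of the score:* We replace $Y$ and $Y^2$ by functions that vanish beyond the end of follow-up.

1. Put $L=\log n$, $\mathcal J=[-\sqrt{2L},0]$, $\varkappa=b/(2a)+L^{-1/2}$ and
$$\mathcal K(x,y)=\frac\varkappa\pi\exp\Big\{\varkappa xy-\frac{2-b}{4a}(x^2+y^2)\Big\}.$$
2. For $k=1,2$, let $g_k$ vanish outside $\mathcal J$ and solve the positive definite equation
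$$\frac{e^{-x^2/2}}n\,g_k(x)+\int_{\mathcal J}\mathcal K(x,y)g_k(y)\,dy=\int_{\mathbb R}y^k\mathcal K(x,y)\,dy,\qquad x\in\mathcal J. \tag{3}$$
3. With $X_{i0}=1$, compute $\hat m_{jk}=n^{-1}\sum_iw_iX_{ij}g_k(\tilde Y_i)$ for $0\le j\le d$.
4. Let $\hat\theta_j$ be $\hat m_{j1}/\max(a,\hat m_{02}-\hat m_{01}^2)^{1/2}$, clipped to $[-1,1]$.

## 3. Results

### 3.1 Accuracy of the estimator

**Theorem 1.** *Assume (M3). There are $A$ and $n_0$, depending only on $b,\kappa,\nu$, such that for all $n\ge n_0$ and $d\ge1$,*
$$\sup_{\mathcal P_d}E\|\hat\theta-\theta\|_\infty\le n^{-\alpha}e^{A\sqrt{\log n}}\log(2d).$$

Suppose that $\log d=n^{o(1)}$, and keep the markers with $|\hat\theta_j|\ge n^{-\alpha+\epsilon}/2$. With probability tending to one, this list contains every marker with $|\theta_j|\ge n^{-\alpha+\epsilon}$. Since $\|\theta\|_2\le1$, it also has $o(n)$ members.

### 3.2 Limits for all screening rules

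**Theorem 2.** *Assume (M3), fix $\delta,\epsilon>0$, and let $d\ge n^{1+\delta}$. Consider any sequence of rules, possibly randomized, that select at most $d^{1-\epsilon}$ markers. There are laws in $\mathcal P_d$ and indices $j$ such that, for large $n$,*
$$\theta_j\ge n^{-\alpha-\epsilon},\qquad\max_{k\ne j}|\theta_k|\le n^{-1/2},$$
*and marker $j$ is selected with probability tending to zero. This holds even if $\sigma^2=a$ and the censoring law are known.*

**Corollary.** *Under (M3), if $d\ge n^{1+\delta}$ and $\log d=n^{o(1)}$, then*
$$\inf_{\tilde\theta}\sup_{\mathcal P_d}E\|\tilde\theta-\theta\|_\infty=n^{-\alpha(b)+o(1)}. \tag{4}$$

The upper bound is Theorem 1. For the lower bound, apply Theorem 2 with small $\epsilon$ to the rule that selects the largest coordinate of $\tilde\theta$.

*Idea of the proof of Theorem 2:* The population is split into more strata than there are patients, so each stratum is sampled a bounded number of times. The effect of a stratum is coupled with the distribution of the linear predictor within it. The coupling hides the sign of the effect from any bounded number of patients, although it leaves the means and covariances of the markers exactly unchanged.

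### 3.3 Jointly sub-Gaussian markers

Condition (M1) restricts each marker separately. For larger $d$, a joint restriction gives the same exponent.

**Proposition 3.** *Strengthen (M1) to $E\exp\{(t^\top X)^2/\kappa\}\le\kappa$ for every unit vector $t$. Under (M3), equation (4) holds for this smaller class if $d/n^2\to\infty$ and $\log d=n^{o(1)}$.*

### 3.4 Size of the exponent

Solving (1) and (2) numerically at the three explained variances used by Welchowski et al. gives:

| $b$ | $p$ | $u_*$ | $\alpha(b)$ |
|---|---|---|---|
| 0.25 | 3.012 | 0.978 | 0.175 |
| 0.50 | 2.103 | 0.828 | 0.106 |
| 0.75 | 1.374 | 0.617 | 0.051 |

Without censoring, sample correlations have error $O(\sqrt{\log d/n})$ on the same class.

## 4. Summary and discussion

In the model of Section 2, the positivity assumption behind CARS scores can be removed, and the price is the exponent $\alpha(b)$ in place of $1/2$. The lower bound applies a fortiori when the correlation matrix is unknown. Its proof allows any fixed intercept, provided $\kappa$ is large enough. The fraction of patients who outlive the study may therefore be an arbitrarily small constant.

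The results are asymptotic and concern the worst case, which has dense coefficients and stratified markers. The estimator needs exact de-correlation, the constants $b$ and $\nu$, and the scale fixed in (M2). We have not determined the rate for $d\le n^{1+o(1)}$, or for jointly sub-Gaussian markers with $d=O(n^2)$.

## Appendix A. Proofs

Section A.1 constructs the function that determines $\alpha$, and A.2 proves Theorem 1. Sections A.3 to A.5 prepare the lower bound, A.6 combines them, and A.7 proves Proposition 3.

Throughout, $z=x+iy$, and $\phi_v$ is the $N(0,v)$ density. The letter $A$ denotes constants that do not depend on $n$, $N$ or $d$. Put
$$Q(z)=\frac{y^2}{2a}-\frac{x^2}2 .$$

### A.1 An extremal subharmonic function

We solve an obstacle problem by means of a Schwarz function, a classical device (see Sakai, 1991).

**Lemma 1.** *There are a bounded open set $\Omega$, a segment $I=[-l,0]\subset\Omega$ with $l\le\sqrt2$, and a continuous subharmonic function $V$ on $\mathbb C$ with $V(\bar z)=V(z)$, such that:*

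1. *$V\le Q$, with equality outside $\Omega$.*
2. *$V(x)\le-1/2-x^2/4$ for $x\le0$, with equality on $I$.*
3. *$V$ is harmonic in $\Omega\setminus I$.*
4. *$\max_{\mathbb R}V=-\alpha$, attained at some $x_*>0$.*

*Proof. Step 1: a conformal map.* Let $\cosh\eta=1/b$ with $0<\eta<p$. Then $c_k=\sum_{m\ge1}a_me^{-mkp}$, where $a_m=2\sinh(m\eta)/(b\sinh\eta)>0$. Summing over $k$ gives $Z(u)=\Phi(\cosh u)$ with
$$\Phi(\zeta)=\sum_{m\ge1}\frac{a_m\sinh mp}2\Big(\frac1{\cosh mp-\zeta}-\frac1{\cosh mp-1}\Big).$$
This continues $Z$ meromorphically. The function $\Phi$ preserves the sign of the imaginary part and increases on $(-\infty,\cosh p)$.

It is also injective on $\{\operatorname{Re}\zeta<\cosh p\}$. For two such points in the closed upper half-plane, every term of the difference quotient has argument in $[0,\pi)$, so the quotient is nonzero. The other cases follow from symmetry and the sign of $\operatorname{Im}\Phi$.

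Next let $P(u)=\sum_kc_ke^{ku}=\sum_ma_m/(e^{mp-u}-1)$. The definition of $c_k$ gives
$$b\{P(u+p)+P(u-p)\}-2P(u)=2/(e^{-u}-1),$$
first for $\operatorname{Re}u<0$ and then by continuation. The right sides at $u$ and $-u$ add up to $-2$. By (1), $Z(u)=\{P(u)+P(-u)\}/2-1/(2a)$. Therefore
$$b\{Z(p+u)+Z(p-u)\}=2Z(u). \tag{5}$$

Put $z=\gamma Z(u)$, with $\gamma>0$ chosen below. Let $\Omega$ be the image of $0\le\operatorname{Re}u<p/2$ and $I$ the image of $\operatorname{Re}u=0$. Thus $\Omega$ is a conformal image of an ellipse, and $I$ is the image of its focal segment.

The function $S(z)=\gamma Z(p-u)$ is holomorphic in $\Omega\setminus I$ and commutes with conjugation. It has continuous boundary values except at $0$, where it is $O(|z|^{-1/2})$. Moreover:

- $S=\bar z$ on $\partial\Omega$, because there $p-u=\bar u$.
- $\operatorname{Re}S=x/b$ on $I\setminus\{0\}$, by (5).
- $\operatorname{Im}S<0$ for $y>0$, because then $\operatorname{Im}\cosh(p-u)<0$.

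*Step 2: the function $V$.* Define $W$ on $\Omega\setminus I$ by
$$W_x-iW_y=\frac b{2a}(\bar z-S),\qquad W=0\text{ on }\partial\Omega .$$
This is possible because the form $\operatorname{Re}\{(\bar z-S)\,dz\}$ is closed and vanishes along $\partial\Omega$. By symmetry $W$ extends continuously across $I$. Put $W=0$ outside $\Omega$, so that $W$ is $C^1$ off $I$. In $\Omega\setminus I$ we have $\nabla^2W=b/a=\nabla^2Q$, and on $I$ we have $W_x=-x/2$.

In the upper half of $\Omega$, the function $W_y=b(y+\operatorname{Im}S)/(2a)$ is harmonic. It vanishes on $\partial\Omega$, is at most $by/(2a)$, and is not identically zero. By the maximum principle it is negative. Hence $W\ge0$ and $W(0)>0$. Since $W(0)$ is proportional to $\gamma^2$, we can arrange $W(0)=1/2$. Then $W=1/2-x^2/4$ on $I$, so $l\le\sqrt2$.

Let $V=Q-W$. Properties 1 and 3 hold. The Laplacian of $V$ is positive outside $\bar\Omega$ and has no mass on $\partial\Omega$. Across $I$ the derivative $V_y$ jumps by $-2W_y(x+i0)\ge0$. The endpoints of $I$ are removable because $V$ is continuous. So $V$ is subharmonic.

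Real points of $\Omega$ to the left of $I$ correspond to $u=t+i\pi$ with $t>0$. There, by (5),
$$\Big(W+\frac{x^2}4\Big)'=\frac{x-bS}{2a}=\frac{b\gamma}{4a}\big\{\Phi(-\cosh(p+t))-\Phi(-\cosh(p-t))\big\}\le0 .$$
Further to the left the derivative is $x/2<0$. This proves property 2.

*Step 3: the maximum.* The function $W-(xW_x+yW_y)/2$ is harmonic in $\Omega\setminus I$. Its boundary values are $0$ on $\partial\Omega$ and $1/2$ on $I$, so it equals $1/2-\operatorname{Re}u/p$.

On the positive axis in $\Omega$ we have $V'=\{bS-(2-b)x\}/(2a)$. This changes sign once, from positive to negative, at $x_*=\gamma Z(u_*)$. Beyond $\Omega$, $V$ keeps decreasing. At $x_*$ we have $W_x=-x_*$, and hence
$$-V(x_*)=W(x_*)+x_*^2/2=1/2-u_*/p=\alpha .$$
On the negative axis $V\le-1/2<-\alpha$. ∎

### A.2 Proof of Theorem 1

Write $\epsilon_n$ for any quantity of the form $n^{-\alpha}e^{A\sqrt L}$. Let $\mathcal H$ be the Hilbert space of entire functions that are real on $\mathbb R$ and have
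$$\|F\|^2=\int_{\mathbb C}|F|^2\exp\{-2Q-L^{-1/2}|z|^2\}<\infty .$$
Multiplication by $e^{(2-b)z^2/(4a)}$ turns this into the Fock norm with weight $e^{-\varkappa|z|^2}$. Hence $\mathcal K$ is the reproducing kernel, and
$$|F(z)|\le A\|F\|\exp\{Q(z)+L^{-1/2}|z|^2/2\}. \tag{6}$$

*Step 1: extrapolation.* Put $\|F\|_*^2=\|F\|^2+n\int_{\mathcal J}F^2e^{x^2/2}dx$. We claim that
$$\int_{\mathbb R}(1+x^2)|F|\,dx\le\epsilon_n\|F\|_* . \tag{7}$$

Let $\|F\|_*=1$. The function $Fe^{z^2/4}$ has $L^2(\mathcal J)$ norm at most $n^{-1/2}$ and is bounded by $n^A$ on $|z|\le4\sqrt L$. A Taylor polynomial of degree $O(L)$ therefore approximates it on $\mathcal J$ to within $1/n$. For a polynomial of degree $k$, the Legendre expansion bounds its supremum on $\mathcal J$ by $(k+1)|\mathcal J|^{-1/2}$ times its $L^2(\mathcal J)$ norm. Thus $|F(x)|\le ALn^{-1/2}e^{-x^2/4}$ on $\mathcal J$.

Together with (6), this gives $\log|F(\sqrt Lz)|-LV(z)\le A\sqrt L$ on $I\cup\partial\Omega$. The maximum principle extends the bound to $\Omega$. So $|F(x)|\le\epsilon_n$ for real $x\in\sqrt L\,\Omega$. All other real $x$ satisfy $x^2/2\ge\alpha L$, by properties 1 and 4, and there we integrate (6). This proves (7).

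*Step 2: duality.* By (7), the functional $F\mapsto\int y^kF$ has a Riesz representer $\Psi_k$ for $\|\cdot\|_*$ with $\|\Psi_k\|_*\le\epsilon_n$. Testing it against $\mathcal K(x,\cdot)$ shows that $n\Psi_ke^{x^2/2}1_{\mathcal J}$ solves (3), so this function is $g_k$. Consequently
$$\Big|\int(y^k-g_k)F\,dy\Big|\le\epsilon_n\|F\|,\qquad\int g_k^2e^{-y^2/2}dy\le n\epsilon_n^2 . \tag{8}$$

*Step 3: bias.* Write $Y=M+\varepsilon'$ with $\varepsilon'\sim N(0,a)$ independent of $(X,M)$. Put $F_j(z)=E\{X_j\phi_a(z-M)\}$, so that $E\{X_jg(Y)\}=\int gF_j$.

By (M2), $Ee^{tM}\le\kappa e^{\kappa|t|+bt^2/2}$. Hölder's inequality, with exponent $2+t^2$ for $X_j$, gives $E(|X_j|e^{tM})\le Ae^{A|t|+bt^2/2}$. Also $-(x-M)^2/(2a)\le x(M-x)+ax^2/2$. Therefore
$$|F_j(z)|\le Ae^{Q(z)+A|x|},\qquad\|F_j\|\le e^{A\sqrt L}.$$
Since $F_0$ is the density of $Y$, (8) yields
$$|E\{X_j(g_k(Y)-Y^k)\}|\le\epsilon_n,\qquad Eg_k(Y)^2\le n\epsilon_n^2 .$$

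*Step 4: stochastic error.* With the true weights $\Delta_i/G(\tilde Y_i-)\le1/\nu$, the statistic $\hat m_{jk}$ is unbiased for $E\{X_jg_k(Y)\}$. Symmetrization bounds its expected maximal deviation over $j$ by
$$\frac{A\sqrt{\log 2d}}n\,E\Big[\max_{i,j}|X_{ij}|\Big\{\sum_ig_k(Y_i)^2\Big\}^{1/2}\Big]\le\epsilon_n\log(2d).$$

Bitouzé et al. (1999, Theorem 1) show that, for an absolute constant $A_0$ and all $t>0$,
$$P\Big(\sqrt n\sup_yP(Y>y)\,|\hat G(y)-G(y)|>t\Big)\le2.5\,e^{-2t^2+A_0t}.$$
By (M2), $P(Y>0)$ is bounded below. So $R=\sup_{y<0}|\hat G(y)-G(y)|$ satisfies $ER^4\le An^{-2}$. Estimating the weights changes each $\hat m_{jk}$ by at most
$$\nu^{-2}R\,\max_{i,j}|X_{ij}|\,\Big\{n^{-1}\sum_ig_k(Y_i)^2\Big\}^{1/2}.$$
By Hölder's inequality this has expectation at most $\epsilon_n\log(2d)$.

Finally, $\hat\theta_j$ is a bounded function of the estimated moments and is uniformly Lipschitz near their true values. ∎

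### A.3 Signed densities that are almost invisible during follow-up

**Lemma 2.** *Let $\alpha<\alpha'<1/2$. There is $b'\in(0,b)$ such that, for each fixed integer $m\ge0$ and all large $N$, some real function $h_N$ satisfies:*

1. *$|h_N|\le N^{\alpha'}\phi_{b'}$.*
2. *$\int s^kh_N\,ds=\int s^k\phi_{b'}\,ds$ for $0\le k\le m$.*
3. *$\int_{-\infty}^\kappa\{(s^kh_N)*\phi_a\}^2/\phi_{a+b'}\le N^{2\alpha'-1}$ for $0\le k\le m$.*

*Properties 1 and 3 also hold for the derivative $h_N'$.*

*Proof.* Fix $c\in(1,1/a)$ and put $V_t=(1-t)V-tc\operatorname{Re}(z^2)/2$. Take $t>0$ so small that $-V_t(x_*)+t/2<\alpha'$. Define $1/v=1-t+tc$ and $1/a_1=(1-t)/a+tc$, so that $a<v<1$ and $a_1>a$.

In this proof $L=\log N$ and $\psi(z)=LV_t(z/\sqrt L)$. By Lemma 1, $\psi$ is subharmonic and
$$\psi(z)\le\frac{y^2}{2a_1}-\frac{x^2}{2v},\qquad\psi(x)\le-\frac{(1-t)L}2-\frac{x^2}{4v}\quad(x\le0). \tag{9}$$
The function $V_t$ is a quadratic form plus a uniformly continuous function. Hence $\psi$ varies by at most $A|z|+o(L)$ on a disc of fixed radius about $z$. Choose $v'\in(v,1)$ and set $b'=v'-a$.

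We use Hörmander (1990, Theorem 4.4.2). For subharmonic $\varphi$ on $\mathbb C$, the equation $\bar\partial w=g$ has a solution with
$$\int|w|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}$$
whenever the right side is finite.

Let $z_*=\sqrt Lx_*$. Let $\chi$ be a translate of a fixed smooth cutoff, equal to one near $z_*$. Apply the theorem with $g=\bar\partial\chi$ and $\varphi=\psi+2\log|z-z_*|$. The singular weight forces $w(z_*)=0$, so $f=\chi-w$ is entire with $f(z_*)=1$. By the sub-mean inequality on unit discs, $F(z)=f(z)\overline{f(\bar z)}$ satisfies
$$|F(z)|\le\exp\{\psi(z)-\psi(z_*)+A|z|+o(L)\}. \tag{10}$$

On the real line $F\ge0$ and $F(z_*)=1$. Cauchy's estimate gives $|F'|\le e^{o(L)}$ within distance one of $z_*$, so $\int F\ge e^{-o(L)}$. We may therefore normalize $F$ to a probability density and keep (10).

Since $F\le N^Ae^{-x^2/2}$, each fixed moment of $F$ is $L^{O(1)}$. Solving a triangular system gives coefficients $e_j=L^{O(1)}$ such that $\tilde F=\sum_{j\le m}e_jF^{(j)}$ has the moments of $\phi_{v'}$ up to order $m$. By Cauchy's estimate, $\tilde F$ and each of its fixed derivatives satisfy (10).

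Now deconvolve by setting
$$h_N(s)=(2\pi a)^{-1/2}\int_{\mathbb R}\tilde F(x+iy)\,e^{(x+iy-s)^2/(2a)}\,dy .$$
The integral converges because $a_1>a$, and it does not depend on $x$ by Cauchy's theorem.

Taking $x=s$ shows that $h_N*\phi_a$ is a rotation-invariant Gaussian average of $\tilde F$. By the mean value property it equals $\tilde F$, which gives property 2. Taking $x=v's/b'$ and using (9) and (10) gives property 1.

For property 3, note that $(s^kh_N)*\phi_a=(x+a\,d/dx)^k\tilde F$. For $x\le\kappa$, (9) and (10) bound its absolute value by
$$N^{-V_t(x_*)-(1-t)/2+o(1)}\,e^{A|x|-x^2/(4v)} .$$
As $v<v'$, property 3 follows. The same estimates apply to $h_N'$, which is the deconvolution of $\tilde F'$. ∎

### A.4 A prior with many scales

Decreasing $\epsilon$ strengthens Theorem 2, so assume $\alpha+\epsilon<1/2$. Make the following choices:

- Put $\alpha'=\alpha+\epsilon/2$ and take $b'$ from Lemma 2.
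- Fix integers $K>2/\delta$ and $J>K$ with $\alpha'J/(J-K)<\alpha+\epsilon$.
- Put $\zeta=\min(\delta,\epsilon)/3$ and $D=\lceil n^\zeta\rceil$, and fix an integer $m>12/\zeta$.

Set
$$N=n^{1/(J-K)},\qquad\eta=N^{-\alpha'}/5,\qquad\lambda=N^{\alpha'-1/2}<1 .$$
Let $r_0=1$ and $r_j=h_{N^j}/\phi_{b'}$ for $1\le j\le J$. For $0\le\omega\le\eta$ define
$$\rho_\omega=1+\sum_{j=1}^J\omega^j(r_j-r_{j-1}).$$
Then $|\rho_\omega-1|\le2\sum_{j\ge1}5^{-j}=1/2$. So $\rho_\omega\phi_{b'}$ is a probability density, and it has the moments of $\phi_{b'}$ up to order $m$.

Take $KJ+1$ equally spaced nodes in $[0,\eta]$, including the endpoints. There is a signed measure $\Lambda$ on these nodes, of total variation one, with
$$\int\omega^jd\Lambda=\vartheta\quad(0\le j\le J),\qquad\int\omega^jd\Lambda=0\quad(J<j\le KJ),\qquad\eta^J/A\le\vartheta\le\eta^J .$$
To see this, rescale the nodes to $[0,1]$ and solve the fixed Vandermonde system with $\vartheta=1$. The solution has total variation between $\eta^{-J}$ and $A\eta^{-J}$, and we normalize it. Since $\eta\lambda\le N^{-1/2}$, our choices give
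$$\vartheta\,n^{\alpha+\epsilon}\to\infty,\qquad\vartheta\lambda^{J-K+1}\le(nN)^{-1/2}. \tag{11}$$

The key identity is that, for $1\le k\le K$,
$$\int\prod_{i=1}^k\rho_\omega(s_i)\,d\Lambda=\vartheta\sum_{l=0}^{k-1}(-1)^l\binom{k-1}l\sum_{j_1+\dots+j_k=J-l}\ \prod_{i=1}^kr_{j_i}(s_i). \tag{12}$$
Indeed, for a polynomial $P$ of degree at most $KJ$, the integral $\int P\,d\Lambda$ is $\vartheta$ times the coefficient of $\omega^J$ in $P/(1-\omega)$. Moreover $\rho_\omega\equiv(1-\omega)\sum_{j\le J}\omega^jr_j$ modulo $\omega^{J+1}$, and (12) follows.

The right side of (12) is the sparse-grid combination of Smolyak (1963). What matters here is that every term has total level at least $J-K+1$. Priors with prescribed moments are a standard tool for lower bounds (Lepski et al., 1999).

### A.5 The information in one stratum

Fix $\beta_*$ with $|\beta_*|\le\kappa-1$. Put $\mu_0=\sqrt{b-b'}$ and $\mu_\pm=\beta_*\pm\mu_0$. A stratum of sign $\varsigma\in\{+1,-1\}$ is generated in two steps.

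1. Draw $\omega\sim|\Lambda|$ and, independently, a uniform unit vector $u\in\mathbb R^D$. Put $\mu=\beta_*+\varsigma\mu_0\operatorname{sgn}\Lambda(\{\omega\})$.
2. For each patient draw independent $U\sim\rho_\omega\phi_{b'}$, $\xi'\sim N(0,I_D)$ and $\varepsilon\sim N(0,a)$. Put
$$\xi=uU/\sqrt{b'}+(I-uu^\top)\xi',\qquad Y=\mu+U+\varepsilon,\qquad O=\min(Y,0).$$

The vector $\xi$ has a hidden non-Gaussian direction, as in Diakonikolas et al. (2017).

**Lemma 3.** *For $k\le K$ patients, the laws of $(\xi_i,O_i)_{i\le k}$ under the two signs have squared Hellinger distance $o(1/n)$.*

*Proof. Step 1: reduction to inner products.* Condition on $\omega$, on the noises $\varepsilon_i$ and on $(U_i)=s$. The $k\times D$ matrix with rows $\xi_i$ is then invariant under orthogonal transformations of $\mathbb R^D$. So it suffices to observe its Gram matrix $\Gamma$.

This matrix is a Wishart matrix with $D-1$ degrees of freedom plus $ss^\top/b'$. Its density with respect to that Wishart law is
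$$\ell_s(\Gamma)=\big(1-s^\top\Gamma^{-1}s/b'\big)_+^{(D-k-2)/2}\exp\{s^\top s/(2b')\}. \tag{13}$$

Let $\mathcal G=\{\|\Gamma/D-I\|\le D^{-1/3}\}$. On $\mathcal G$, (13) extends holomorphically to complex $s$ with $\|s\|_\infty\le D^{1/6}$, and there
$$|\log\ell_s|\le A\big(D^{-1/3}\|s\|^2+D^{-1}\|s\|^4\big)\le A .$$
Its Taylor polynomial $P_\Gamma(s)$ of total degree $m$ therefore has bounded coefficients. For real $s$ with $\|s\|_\infty\le\log n$, we have on $\mathcal G$
$$\ell_s\ge1/2,\qquad|\ell_s-P_\Gamma(s)|\le A(D^{-1/6}\log n)^{m+1}\le n^{-2}. \tag{14}$$
For such $s$, Bernstein's inequality gives $P(\Gamma\notin\mathcal G\mid s)\le Ae^{-D^{1/3}/A}$.

*Step 2: the two densities.* On the range of $O$ use Lebesgue measure on $(-\infty,0)$ plus a unit mass at $0$. Let $\pi_\mu(o\mid s)$ be the density of $O$ given $U=s$, and put $p_\mu=\int\pi_\mu(\cdot\mid s)\phi_{b'}(s)\,ds$. Define
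$$f_{\omega,\mu}=\int\ell_s(\Gamma)\prod_i\pi_\mu(o_i\mid s_i)\rho_\omega(s_i)\phi_{b'}(s_i)\,ds .$$
The densities $f_\pm$ of $(\Gamma,O_1,\dots,O_k)$ under the two signs satisfy
$$f_+-f_-=\int(f_{\omega,\mu_+}-f_{\omega,\mu_-})\,d\Lambda,\qquad f_++f_-=\int(f_{\omega,\mu_+}+f_{\omega,\mu_-})\,d|\Lambda| .$$

Let $\tilde f$ be the first expression with $\ell_s$ replaced by $1_{\mathcal G}P_\Gamma(s)$. Let $\bar f=2^{-k-1}1_{\mathcal G}\sum_\pm\prod_ip_{\mu_\pm}(o_i)$. Use (14), the bounds $1/2\le\rho_\omega\le3/2$, and the tail bounds for $\Gamma\notin\mathcal G$ and $\|s\|_\infty>\log n$. They give a function $e\ge0$ with $\int e\le An^{-2}$ such that
$$|f_+-f_-|\le|\tilde f|+e,\qquad f_++f_-\ge\bar f-e .$$
With the convention $0/0=0$, it follows that
$$(\sqrt{f_+}-\sqrt{f_-})^2\le8\tilde f^2/\bar f+2e. \tag{15}$$
Indeed, the left side is at most $2e$ if $|f_+-f_-|\le2e$ or $f_++f_-<\bar f/2$. Otherwise we bound it by $(f_+-f_-)^2/(f_++f_-)$.

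*Step 3: cancellation.* For $l\le m$, define a linear operator $\mathcal T_{\mu,l}$ by
$$\mathcal T_{\mu,l}r(o)=\{(s^lr\phi_{b'})*\phi_a\}(o-\mu)\quad(o<0),\qquad\mathcal T_{\mu,l}r(0)=-\int_{-\infty}^0\mathcal T_{\mu,l}r(o)\,do .$$
The atom $p_\mu(0)$ is bounded below and $|\mu|\le\kappa$. So property 3 of Lemma 2 and the Cauchy–Schwarz inequality give
$$\|\mathcal T_{\mu,l}r_j\|_{L^2(1/p_\mu)}\le A\lambda^j,\qquad 0\le j\le J. \tag{16}$$
For $j=0$ this is a direct Gaussian calculation. By the matching of moments,
$$\int s^l\pi_\mu(\cdot\mid s)\rho_\omega(s)\phi_{b'}(s)\,ds=\Big(\int s^l\phi_{b'}\Big)1_{\{0\}}+\mathcal T_{\mu,l}\rho_\omega .$$

For each monomial of $P_\Gamma$, insert this decomposition for every patient and expand the product. The term with no factor $\mathcal T$ does not depend on $\mu$, so it cancels in $\tilde f$.

Every other term has between $1$ and $K$ factors $\mathcal T\rho_\omega$. After integration against $\Lambda$, (12) and (16) bound its norm in $L^2(1/\prod_ip_\mu)$ by $A\vartheta\lambda^{J-K+1}$. The number of terms is bounded. By (11), $\int\tilde f^2/\bar f\le A/(nN)$, and (15) completes the proof. ∎

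### A.6 Combination of the parts: proof of Theorem 2

Designs with very many strata were used for impossibility results by Robins and Ritov (1997). We encode the strata as uncorrelated markers.

*The markers.* Let $B$ be the largest power of two with $B(D+1)\le d$. For large $n$,
$$B\ge n^{1+\delta/2},\qquad d^{1-\epsilon}=o(B),\qquad(\log d)/B=o(1/n).$$
Let $(H_{jq})$, with $0\le j<B$ and $1\le q\le B$, be a Hadamard matrix with $H_{0q}=1$. A patient belongs to a uniformly chosen stratum $q$ and is generated as in A.5, with parameters $(\omega_q,u_q,\mu_q)$. The markers are
$$H_{jq}\quad(1\le j<B),\qquad H_{jq}\,\xi^{(k)}\quad(0\le j<B,\ 1\le k\le D),$$
where $\xi^{(k)}$ is the $k$th coordinate of $\xi$. Independent standard normal markers bring the total to $d$.

*Membership in $\mathcal P_d$.* Fix any values of the stratum parameters. Since $m\ge2$, we have $E(\xi\mid q)=0$ and $\operatorname{Cov}(\xi\mid q)=I_D$. Hence $EX=0$ and $\operatorname{Cov}X=I_d$. Every marker is a sign or has density at most $3\phi_1/2$, so (M1) holds.

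The rows of $H$ span all functions of $q$. Therefore $\mu_q+U=\mu_q+\sqrt{b'}u_q^\top\xi$ is an affine function of $X$, with intercept $\beta_0=B^{-1}\sum_q\mu_q$. Hoeffding's lemma gives
$$Ee^{t(Y-\beta_0)}\le\tfrac32\,e^{(\mu_0^2+b'+a)t^2/2}=\tfrac32\,e^{t^2/2}.$$
Also $|\beta_0|\le\kappa$ and $a\le\operatorname{Var}Y\le1$, so (M2) holds.

*The priors.* For $1\le j<B$, let the prior $\Pi_j$ generate the strata independently, giving stratum $q$ the sign $H_{jq}$. The regression coefficients of the two kinds of markers are
$$B^{-1}\sum_qH_{j'q}\mu_q\qquad\text{and}\qquad B^{-1}\sqrt{b'}\sum_qH_{j'q}u_q^{(k)} .$$
Under $\Pi_j$, the coefficient of the marker $H_{jq}$ has mean $\mu_0\vartheta$, and all others have mean zero. By Hoeffding's inequality, with prior probability tending to one, all coefficients lie within $A\sqrt{(\log d)/B}=o(n^{-1/2})$ of their means. By (11), the two inequalities for $\theta$ in Theorem 2 then hold.

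*Indistinguishability.* Let $\mathbb P_j$ be the law of the data under $\Pi_j$. As $C\le1$, the data are a function of the triples $(q_i,\xi_i,O_i)$ and of independent variables whose law does not depend on $j$.

The probability that some stratum contains more than $K$ patients is at most $n^{K+1}/B^K\to0$. Given the stratum labels, the strata are independent and at most $n$ of them are occupied. Lemma 3 and the subadditivity of squared Hellinger distance therefore give
$$\max_j\operatorname{TV}(\mathbb P_j,\mathbb P_1)\to0 .$$
For any rule $\hat S$ with $|\hat S|\le d^{1-\epsilon}$, it follows that
$$\frac1{B-1}\sum_{j=1}^{B-1}\mathbb P_j(j\in\hat S)\le\frac{d^{1-\epsilon}}{B-1}+o(1)\to0 .$$
Hence, for some $j$, some law in the support of $\Pi_j$ satisfies both inequalities for $\theta$ and has $P(j\in\hat S)=o(1)$. ∎

### A.7 Proof of Proposition 3

The upper bound is Theorem 1. For the lower bound, apply Lemma 2 with $N=n\log n$, and put $\vartheta=N^{-\alpha'}/2$.

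Let $X_1$ be a fair sign. For $\varsigma=\pm1$, give $M$ the conditional density $\phi_{b'}-\varsigma\vartheta X_1h_N'$. Then $M\sim N(0,b')$ and $E(X_1M)=\varsigma\vartheta$. Put
$$Y=M+\varepsilon\ \text{ with }\ \varepsilon\sim N(0,a),\qquad U=\frac{M-\varsigma\vartheta X_1}{\sqrt{b'-\vartheta^2}} .$$
Let the other $D=d-1$ markers be $uU+(I-uu^\top)\xi'$, with a uniform prior on the unit vector $u$.

The markers are centered and uncorrelated with unit variances, and $M$ is linear in them. The joint density of $(X_1,M)$ is at most $3/2$ times the product of its marginals. This gives the strengthened (M1) for large $n$, and (M2) is immediate. Moreover $\varsigma\theta_1\ge\vartheta$.

By property 3 for $h_N'$, the two laws of $(X_1,\min(Y,0))$ have squared Hellinger distance $O(1/N)=o(1/n)$.

Given $(U_i)=s\in\mathbb R^n$, the other markers reduce to their Gram matrix. Its density is (13), with $k=n$ and with $b'$ replaced by one. Under this law, $(1-s^\top\Gamma^{-1}s)^{-1}$ is distributed as $1+\|s\|^2/\chi^2_{D-n}$. The inequality $\log(1+x)\ge x-x^2/2$ then bounds the Kullback–Leibler divergence from the Wishart law by
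$$\frac{\|s\|^4}{4(D-n-4)} .$$
Its expectation is $O(n^2/d)=o(1)$. So, up to $o(1)$ in total variation, the other markers are independent noise.

The two signs are therefore asymptotically indistinguishable, and the minimax risk is at least $\vartheta/3$ for large $n$. Letting $\alpha'\downarrow\alpha$ completes the proof. ∎
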